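\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{An Elastic Rounding Algorithm for\\ Multi-Flow Delay Constrained Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-flow Delay Constrained Routing (DCR) problem, in which many packet flows compete for link capacity, and each needs a path and reserved rates that keep its worst-case delay within a deadline. Generic rounding methods overload the links by a factor that grows with the network. We show that the problem is instead governed by the number $B$ of packets that one flow can emit within its deadline. A randomized polynomial-time algorithm meets all deadlines, at nearly optimal cost, with capacities enlarged by a factor $O(\log B/\log\log B)$, whatever the size of the network and the number of flows. The capacity gap of the Lagrangian relaxation is exactly $(1+o(1))\ln B/\ln\ln B$, and under a standard complexity assumption no efficient algorithm improves on this order. When only the per-hop delays matter, feasibility is a spectral norm condition, so the Kadison--Singer theorem bounds the gap by $(1+\sqrt\eps)^2$ if no reservation takes more than a fraction $\eps$ of a link. We prove that the true gap is much smaller: it is $1+\eps\log^{\Theta(1)}(1/\eps)$.

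\medskip\noindent
{\bf Keywords:} Delay-constrained routing, unsplittable flow, Lagrangian relaxation, approximation algorithms, discrepancy.
\end{abstract}

\section{Introduction}

Real-time applications need a packet network to guarantee a bound on the \emph{worst-case delay} of their traffic. The network does so by assigning each flow a path and reserving a rate for it on every link of that path. Making both choices at minimum cost is the \emph{Delay Constrained Routing} (DCR) problem. For a single flow, it can be attacked with conic formulations \cite{FGS} or with the spatial Benders algorithm of Frangioni, Galli, Mencarelli and Sorbera \cite{FGMS}. The first question left open in \cite{FGMS} is how to pass from one flow to many flows that share the link capacities.

\smallskip\noindent
The natural approach is to relax the mutual capacity constraints, so that the problem decomposes by flow, and then to round. If reservations are treated as rigid objects, this is unsplittable multicommodity flow. Rounding then overloads links by a factor $O(\log d/\log\log d)$, where $d$ is the largest number of arcs in a path \cite{LLRS,HS}, and this loss cannot be avoided \cite{LRS}.

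\smallskip\noindent
Reservations, however, are \emph{elastic}: a flow can give up rate on a crowded link and recover the lost time on the others. We show that this removes all dependence on the size of the network.
\begin{itemize}
\item In the full model of \cite{FGMS}, the overload depends only on a traffic parameter $B$, roughly the number of packets of one flow that can be in flight. It is $O(\log B/\log\log B)$ at nearly optimal cost, and $1+O(\eta)$ if each reservation takes at most a fraction $\eta^2/\ln(8B/\eta^2)$ of a link (Theorem~\ref{thm:main} and Corollary~\ref{cor:alg}). The first bound is tight both for the relaxation and for efficient algorithms (Propositions~\ref{prop:gap} and~\ref{prop:hard}).
\item When only per-hop delays matter, a link that holds $K$ of the largest reservations needs room for just $O(\log^7K)$ more (Theorem~\ref{thm:add}), and room for $\ln K$ more can be necessary (Proposition~\ref{prop:log}). This is an existence result. The best general tool that applies, the theorem of Marcus, Spielman and Srivastava \cite{MSS}, gives $2\sqrt K+1$.
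\end{itemize}

\noindent
Section~\ref{sec:prob} states the problem and reviews earlier work, and Section~\ref{sec:form} gives two formulations. The rounding procedure is analysed in Section~\ref{sec:round} and turned into a complete algorithm in Section~\ref{sec:algo}. Section~\ref{sec:add} proves the additive bound, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:end} lists what remains open.

\section{Problem definition}\label{sec:prob}

The network is a digraph $G=(N,A)$ carrying packets of size at most $L>0$. Each arc $a$ has a capacity $c_a>0$, a unit reservation cost $f_a\ge0$ and a fixed delay $\bar l_a\ge0$. There is a set $H$ of $k$ flows, and each $h\in H$ has:
\begin{itemize}
\item a source and a different destination;
\item a \emph{burst} $\sigma_h\ge0$ and an \emph{arrival rate} $\rho_h\ge0$;
\item a \emph{deadline} $\delta_h>0$.
\end{itemize}
A \emph{reservation} for $h$ is a simple path $P$ from its source to its destination, with rates $r_a$ that are positive on $P$ and zero elsewhere, such that
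\begin{equation}\label{eq:delay}
 r_{\min}:=\min_{a\in P}r_a\ge\rho_h,\qquad
 \frac{\sigma_h}{r_{\min}}+\sum_{a\in P}\Big(\frac L{r_a}+\bar l_a\Big)\le\delta_h .
\end{equation}
This is the model of \cite{FGMS} for strictly rate-proportional schedulers. The cost of the reservation is $\sum_af_ar_a$. A \emph{$\kappa$-solution} consists of one reservation per flow, with total rate at most $\kappa c_a$ on each arc $a$. The multi-flow DCR problem asks for a $1$-solution of minimum cost. Deciding whether one exists includes the arc-disjoint paths problem, so we allow $\kappa>1$. The conditions \eqref{eq:delay} are never relaxed.

\smallskip\noindent
Flow $h$ emits at most $\sigma_h+\rho_h\delta_h$ bits in time $\delta_h$. Our parameter is
\[
 B=1+\max_{h\in H}\,(\sigma_h+\rho_h\delta_h)/L .
\]
For instance, with $L=1500$ bytes, a 64 kbps flow with a burst of three packets and a deadline of 100 ms has $B<5$. Fast flows with long deadlines have large $B$. We call an instance \emph{latency-bound} if $B=1$, that is, if all $\sigma_h$ and $\rho_h$ vanish.

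\smallskip\noindent
Approximation schemes are known for routing one flow and dividing its deadline among the links \cite{LORS}. For many flows under \eqref{eq:delay}, we know of no guarantees other than those of general rounding theorems \cite{RT,LLRS,HS}, which depend on $|A|$ or on $d$. Additive overloads of one job or one demand are classical for machine scheduling \cite{LST} and single-source flows \cite{DGG}. For rigid multicommodity flows, additive bounds grow with $d$ \cite{Karp}. Size-independent rounding in which an agent loses part of its bundle is known for max-min allocation \cite{Feige}. There the resources are substitutes, whereas a flow needs every arc of its path. Finally, \cite{BBKM} treats splittable flows with load-dependent average delays, which is a different model.

\section{Formulations}\label{sec:form}

\subsection{The convexified relaxation}

For $0<\eps\le1$, call a reservation \emph{$\eps$-small} if $r_a\le\eps c_a$ for all $a$. A solution of the relaxation $\mathcal R(\eps)$ consists of disjoint finite sets $J_h$ of $\eps$-small reservations $(P_j,r_j)$, one set per flow, and weights $x_j>0$ with
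\begin{equation}\label{eq:relax}
 \sum_{j\in J_h}x_j=1\quad(h\in H),\qquad \sum_jx_jr_{ja}\le c_a\quad(a\in A).
\end{equation}
Its cost is $\sum_jx_jF_j$, where $F_j$ is the cost of reservation $j$. Every $1$-solution solves $\mathcal R(1)$, which is the primal form of the Lagrangian dual with respect to the mutual capacity constraints. The \emph{capacity gap} of $\mathcal R(\eps)$ on a class of instances is the infimum of the $\kappa$ for which solvability of $\mathcal R(\eps)$ implies that a $\kappa$-solution exists.

\smallskip\noindent
The relaxation can be solved approximately by standard tools.

\begin{proposition}\label{prop:solve}
Given $\eps,\eta\in(0,1]$ and $F>0$, in time polynomial in the input size and $1/\eta$ one can either certify that $\mathcal R(\eps)$ has no solution of cost at most $F$, or find a solution of cost at most $(1+\eta)^3F$ for the capacities $(1+\eta)^3c$.
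\end{proposition}
\begin{proof}
Every positive rate of flow $h$ is at least $L/\delta_h$. Rounding rates up to the values $\eps c_a(1+\eta)^{-i}$, $i\ge0$, therefore leaves polynomially many values. It preserves \eqref{eq:delay} and increases loads and costs by a factor at most $1+\eta$.

Consider minimizing a nonnegative linear function of $r$ over these discrete reservations. Try each value $z\ge\rho_h$ of the minimum rate. Replace each arc by one parallel copy per rate $r\ge z$, with delay $L/r+\bar l_a$, and impose the delay bound $\delta_h-\sigma_h/z$. This is a constrained shortest path problem, for which a path that meets the bound and is within $1+\eta$ of optimal can be found in polynomial time \cite{LR}.

By \cite{MRV}, polynomially many calls to such oracles, one oracle per flow, yield convex combinations that minimize the maximum of finitely many nonnegative linear loads within a factor $(1+\eta)^2$. Apply this to the arc loads divided by $c_a$ and the cost divided by $F$. A value above $(1+\eta)^3$ is the required certificate.
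\end{proof}

\subsection{A spectral formulation}

In a latency-bound instance the rates can be eliminated. For a path $P$ of flow $h$ with slack $\Delta=\delta_h-\sum_{a\in P}\bar l_a>0$, let $v\in\mathbb R^A$ have entries $\sqrt{L/(\Delta c_a)}$ on $P$ and zero elsewhere. If $(P,r)$ is a reservation then $\sum_{a\in P}L/(\Delta r_a)\le1$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 vv^{\top}\preceq\operatorname{diag}(r_a/c_a).
\end{equation}

\begin{proposition}\label{prop:spec}
Fix a path with positive slack for each flow of a latency-bound instance, and let $M=\sum_hv_hv_h^{\top}$. The infimum of the $\kappa$ for which these paths support a $\kappa$-solution is the spectral norm $\|M\|$.
\end{proposition}
\begin{proof}
Summing \eqref{eq:cs} gives $\|M\|\le\kappa$. Conversely, let $\kappa>\|M\|$. Since $M$ has nonnegative entries, $y=(\kappa I-M)^{-1}\mathbf 1$ is positive, and $My\le\kappa y$. Put $r_{ha}=c_av_{ha}\langle v_h,y\rangle/y_a$. The load of $a$ is $c_a(My)_a/y_a\le\kappa c_a$, and along the path of $h$ we have $\sum_aL/r_{ha}=\Delta_h\sum_av_{ha}y_a/\langle v_h,y\rangle=\Delta_h$.
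\end{proof}

\noindent
Choosing the paths is thus an instance of the Kadison--Singer problem. By \cite[Theorem 1.4]{MSS}, independent finitely supported random vectors with $\sum_h\mathbb Ev_hv_h^{\top}=I$ and $\mathbb E\|v_h\|^2\le\eps$ have an outcome with $\|\sum_hv_hv_h^{\top}\|\le(1+\sqrt\eps)^2$. The same holds with $\preceq I$, as one sees by adding short deterministic vectors.

\begin{corollary}\label{cor:mss}
On latency-bound instances, the capacity gap of $\mathcal R(\eps)$ is at most $(1+\sqrt\eps)^2\le4$.
\end{corollary}
\begin{proof}
Draw $j\in J_h$ with probability $x_j$. By \eqref{eq:relax} and \eqref{eq:cs}, $\sum_jx_jv_jv_j^{\top}\preceq I$. Moreover $\|v_j\|^2\le\eps\sum_{a\in P_j}L/(\Delta_jr_{ja})\le\eps$.
\end{proof}

\noindent
This argument ignores bursts, arrival rates and costs. The next two sections handle all three.

\section{Elastic rounding}\label{sec:round}

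Fix a solution $x$ of $\mathcal R(\eps)$ of cost at most $F>0$, and parameters $\eta\in(0,1]$ and $\vartheta>0$. Define $\beta$, $t$ and $\tau$ by
\[
 \beta=1+\eta,\qquad t=\vartheta/\eps,\qquad t\tau=\beta(e^\vartheta-1)/\eps+\ln(4B/\eta^2).
\]
Let $u_{ja}=r_{ja}/c_a\le\eps$. For $a\in P_j$, let $w_{ja}=r_{ja}^{-1}/\sum_{b\in P_j}r_{jb}^{-1}$ be the share of arc $a$ in the latency of $j$.

\smallskip\noindent
The procedure keeps a set $S$ of admitted reservations, at most one per flow, which is initially empty. The \emph{price} of an arc is
\[
 \pi_a=\exp\Big(t\sum_{i\in S}u_{ia}-t\tau\Big).
\]
Each iteration applies the first of the following two rules whose condition holds. The procedure stops when neither does.
\begin{enumerate}
\item If some flow is unrouted, take the first such flow $h$ in a fixed order, and draw $j\in J_h$ with probability $x_j$.
\begin{enumerate}
\item If $\sum_{a\in P_j}w_{ja}\pi_a\le\eta/B$, add $j$ to $S$ and \emph{grant} it the rates
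\[
 \tilde r_{ja}=\beta r_{ja}/(1+\pi_a),
\]
using the prices before the addition.
\item Otherwise discard $j$, draw $a\in P_j$ with probability proportional to $w_{ja}\pi_a$, and remove each $i\in S$ independently with probability $1-e^{-tu_{ia}}$.
\end{enumerate}
\item If $\sum_{i\in S}F_i>\beta^2F$, remove one $i\in S$ with probability proportional to $F_i$.
\end{enumerate}
Granted rates stay fixed as long as the reservation is in $S$. Prices depend on the requested rates $r$, whose total on an arc may become very large. It is the granted rates that remain bounded.

\subsection{Deadlines and capacities}

The admission test bounds only an average over the path, which is why the length of the path plays no role. The factor $1/B$ makes this average control the minimum rate as well.

\begin{lemma}\label{lem:delay}
The granted rates satisfy \eqref{eq:delay}.
\end{lemma}
\begin{proof}
Drop the indices $j$ and $h$. Put $Q=\sum_{a\in P}L/r_a\le\delta$ and $E=\sum_{a\in P}L\pi_a/r_a$. The test says that $E\le\eta Q/B$. For each $a\in P$,
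\[
 \beta/\tilde r_a=(1+\pi_a)/r_a\le1/r_{\min}+E/L .
\]
Multiplying by $\rho$ gives $\beta\rho/\tilde r_a\le1+\eta\rho\delta/(LB)\le\beta$, so $\tilde r_a\ge\rho$. Also,
\[
 \beta\Big(\frac\sigma{\tilde r_{\min}}+\sum_{a\in P}\frac L{\tilde r_a}\Big)
 \le\frac\sigma{r_{\min}}+Q+\Big(1+\frac\sigma L\Big)E\le\frac\sigma{r_{\min}}+\beta Q .
\]
Hence the delay under $\tilde r$ is at most the delay under $r$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\Lambda=\ln(8B/\eta^2)$. At all times $\sum_{i\in S}\tilde r_{ia}\le\kappa c_a$ for every arc $a$, where
\begin{equation}\label{eq:kappa}
 \kappa=(1+\eta)\Big(\eps+\frac{(1+\eta)(e^\vartheta-1)+\eps\Lambda}{\vartheta}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Number the members of $S$ in the order of their latest admission. Put $Y_0=0$, $Y_i=u_{1a}+\dots+u_{ia}$ and $\phi(y)=1/(1+e^{t(y-\tau)})$. Members $1,\dots,i-1$ were present when $i$ was admitted, so $\tilde r_{ia}/c_a\le\beta u_{ia}\phi(Y_{i-1})$. The function $\phi$ is decreasing with values in $(0,1)$, and $u_{ia}\le\eps$. Therefore
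\[
 \sum_iu_{ia}\phi(Y_{i-1})\le\eps+\sum_iu_{ia}\phi(Y_i)\le\eps+\int_0^\infty\phi
 =\eps+\frac{\ln(1+e^{t\tau})}t\le\eps+\frac{t\tau+\ln2}t ,
\]
and the last expression is $\kappa/\beta$.
\end{proof}

\subsection{Termination}

Rule 1(b) removes a random part of the cause of a failure, as in the partial resampling of Harris and Srinivasan \cite{HS}. The proof below follows the method of Achlioptas, Iliopoulos and Sinclair \cite{AIS} for backtracking algorithms.

\begin{lemma}\label{lem:time}
The expected number of iterations is at most $4k+4/\eta$.
\end{lemma}
\begin{proof}
Write $x(T)=\prod_{i\in T}x_i$. Given $S$ and $j$, rule 1(b) removes exactly the set $T\subseteq S$ with probability at most
\[
 \frac B\eta\sum_{a\in P_j}w_{ja}\pi_a\prod_{i\in T}(1-e^{-tu_{ia}})\prod_{i\in S\setminus T}e^{-tu_{ia}}
 =\frac B\eta e^{-t\tau}\sum_{a\in P_j}w_{ja}\prod_{i\in T}(e^{tu_{ia}}-1).
\]
The right side does not depend on $S$; call it $\theta(j,T)$. By convexity $e^{tu}-1\le(e^\vartheta-1)u/\eps$ on $[0,\eps]$, and $\sum_ix_iu_{ia}\le1$. Summing over all sets $T$ of reservations,
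\begin{equation}\label{eq:charge}
 \sum_T\theta(j,T)\,x(T)\,\beta^{|T|}\le\frac B\eta\exp\Big(-t\tau+\frac{\beta(e^\vartheta-1)}\eps\Big)=\frac\eta4 .
\end{equation}

Let $p_n(S)$ be the probability that at least $n$ iterations take place and that the set after the $n$-th is $S$. For $U\subseteq H$, say that $S$ is \emph{on} $U$ if it has one reservation for each flow of $U$ and no others. Define
\[
 m_n(U)=\max_{S\text{ on }U}\frac{p_n(S)}{x(S)},\qquad V_n=\sum_{U\subseteq H}\beta^{-|U|}m_n(U).
\]
We bound the contribution of the sets on $U$ to $p_{n+1}(S')/x(S')$. If $U\ne H$, let $h$ be the first flow outside $U$.
\begin{itemize}
\item Under rule 1(a), $S'$ is on $U\cup\{h\}$ and determines both its predecessor and $j$. The contribution is at most $m_n(U)$.
\item Under rule 1(b), $S'$ is on $U\setminus W$ for some $W\subseteq U$, and its predecessors are the sets $S'\cup T$ with $T$ on $W$. The contribution is at most $m_n(U)\sum_{j\in J_h}x_j\sum_{T\text{ on }W}x(T)\theta(j,T)$.
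\item Under rule 2, $U=H$ and $S'$ is on $H\setminus\{h'\}$ for some $h'$. The contribution is at most $m_n(H)\sum_{i\in J_{h'}}x_iF_i/(\beta^2F)$.
\end{itemize}
By \eqref{eq:charge}, each $U\ne H$ contributes at most $(1/\beta+\eta/4)\beta^{-|U|}m_n(U)$ to $V_{n+1}$, while $U=H$ contributes at most $(1/\beta)\beta^{-k}m_n(H)$. As $1/\beta\le1-\eta/2$ and $V_0=1$, we get $V_n\le(1-\eta/4)^n$.

Since $\sum_{S\text{ on }U}x(S)=1$, the probability of at least $n$ iterations is at most $\beta^kV_n\le e^{\eta k-\eta n/4}$. The expected number is therefore at most $\int_0^\infty\min\{1,e^{\eta k-\eta n/4}\}\,dn=4k+4/\eta$.
\end{proof}

\section{The full algorithm}\label{sec:algo}

On termination every flow is routed, the requested cost is at most $\beta^2F$, and $\tilde r\le\beta r$. The three lemmas thus give our first main result.

\begin{theorem}\label{thm:main}
From any solution of $\mathcal R(\eps)$ of cost at most $F$, elastic rounding produces a $\kappa$-solution of cost at most $(1+\eta)^3F$, with $\kappa$ as in \eqref{eq:kappa}, in at most $4k+4/\eta$ expected iterations. All its rates satisfy $\tilde r_a\le(1+\eta)\eps c_a$. In particular, with $\Lambda=\ln(8B/\eta^2)$, one can take:
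\begin{enumerate}
\item[(i)] $\kappa=O(\Lambda/\ln\Lambda)$ for all $\eps$ and $\eta$;
\item[(ii)] $\kappa=(1+o(1))\ln B/\ln\ln B$ as $B\to\infty$, with $\eta=1/\ln B$;
\item[(iii)] $\kappa<10$ if $B\le10$, with $\eta=0.1$;
\item[(iv)] $\kappa=1+O(\eta)$ if $\eps\le\eta^2/\Lambda$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}
\begin{proof}
In \eqref{eq:kappa}, take $\vartheta$ equal to $\ln\Lambda$, $\ln(\Lambda/\ln\Lambda)$, $2$ and $\eta$, respectively.
\end{proof}

\begin{corollary}\label{cor:alg}
Given a multi-flow DCR instance, $F>0$ and $\eta\in(0,1]$, a randomized algorithm either certifies that no $1$-solution costs at most $F$, or returns an $O(\Lambda/\ln\Lambda)$-solution of cost at most $(1+\eta)^6F$. If some $1$-solution of cost at most $F$ has only $(\eta^2/\Lambda)$-small reservations, it returns a $(1+O(\eta))$-solution with the same cost bound. Its expected running time is polynomial in the input size and $1/\eta$.
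\end{corollary}
\begin{proof}
Run Proposition~\ref{prop:solve} with $\eps=\eta^2/\Lambda$ and, if it finds no solution, with $\eps=1$. Then apply Theorem~\ref{thm:main} with capacities $(1+\eta)^3c$. Exact exponentials are not needed, because the $u_{ja}$ serve only as upper bounds on $r_{ja}/c_a$ and $\tau$ may be increased. Rounding $e^{tu_{ja}}$ and $e^{t\tau}$ up to rationals of polynomial length makes all rates and probabilities rational and changes $\kappa$ negligibly.
\end{proof}

\noindent
If all paths have at most $d$ arcs, the same proofs work with $w_{ja}=1/d$ and with $d$ in place of $B$: the test then forces $\pi_a\le\eta$, so that $\tilde r\ge r$. Hence $B$ can always be replaced by $\min\{B,d\}$.

\smallskip\noindent
The admission rule also applies to randomly arriving flows, another setting proposed in \cite{FGMS}. Let each $h$ now be a class of flows, with independent Poisson arrivals and independent holding times, in an initially empty network. Let $\nu_h$ be the arrival intensity of the class times its mean holding time.

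\begin{corollary}
Suppose that \eqref{eq:relax} holds with the loads $\sum_h\nu_h\sum_{j\in J_h}x_jr_{ja}$. Let each arriving flow draw $j$ and be either admitted by rule 1(a) or lost, with no removals. Then admitted flows meet their deadlines, loads never exceed $\kappa c_a$, and each flow is lost with probability at most $\eta/4$.
\end{corollary}
\begin{proof}
Lemmas~\ref{lem:delay} and~\ref{lem:cap} hold for any pattern of departures. The set $S$ seen by an arrival is contained in the set of earlier arrivals whose holding times have not expired. The numbers of these that drew each $j$ are independent Poisson variables with means at most $\nu_hx_j$. Thus $\mathbb E\pi_a\le\exp((e^\vartheta-1)/\eps-t\tau)\le\eta^2/(4B)$, and Markov's inequality applies.
\end{proof}

\section{An additive bound for latency-bound flows}\label{sec:add}

The term $\sqrt\eps$ in Corollary~\ref{cor:mss} is the size of the random fluctuation of a load. We now show that it can be replaced by nearly $\eps$.

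\smallskip\noindent
Measure each rate in units of the capacity of its arc. In a latency-bound instance, \eqref{eq:delay} on a fixed path $P_j$ takes the form
\begin{equation}\label{eq:adm}
 \sum_{a\in P_j}L_{ja}/r_{ja}\le1
\end{equation}
with constants $L_{ja}>0$, whose values will not matter. Call such rates \emph{admissible}. For a family of paths, $r_a=(r_{ja})_j$ denotes the vector of their rates on arc $a$. We round by repeated halving, as in \cite{LSV}, and the following lemma performs one step.

\begin{lemma}\label{lem:halve}
Let $p\ge2$, $\zeta=e^{-p}$, $C=10^7p^7$ and $D\ge0$. Suppose that a finite family of paths is divided into pairs and has admissible rates with
\[
 \tfrac12\|r_a\|_1+(D+C)\|r_a\|_p<\lambda\qquad(a\in A).
\]
Then one can keep one path of each pair, and give the kept paths admissible rates $r'$, so that
\[
 (1-\zeta)\|r'_a\|_1+D\|r'_a\|_p<\lambda\qquad(a\in A).
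\]
\end{lemma}

\noindent
The proof sets aside a reserve on each arc for the undecided pairs, and minimizes a potential. A path with a large share of the reserve can be chosen outright. If there is no such path, then enough pairs share arcs to give a direction of negative curvature. Negative curvature also drives recent discrepancy algorithms \cite{EJ,Kat,GFL}. Here the rates move together with the weights, so that every load stays constant to first order.

\subsection{Proof of the halving lemma}

The notation of this subsection is local to it. Put $\gamma=1/(500p^5)$ and
\[
 Q(x)=-x\ln x-(1-x)\ln(1-x)-px .
\]
On $[\zeta,1-\zeta]$ we have $Q\ge-p$, $-2p\le Q'\le0$ and $Q''=-1/(x(1-x))$. Also $Q(1/2)<0$.

A \emph{state} consists of admissible rates, weights $x_j\in[\zeta,1-\zeta]$ that sum to one on each pair, and a set of \emph{open} pairs. The other pairs are \emph{closed} and must have the weights $\zeta$ and $1-\zeta$. Define
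\begin{equation}\label{eq:load}
 \ell_a=\sum_jx_jr_{ja}+D\|r_a\|_p+Cb_a,\qquad
 b_a=\big\|\big(e^{\gamma Q(x_j)}r_{ja}\big)_{j\text{ open}}\big\|_p ,
\end{equation}
and $\Psi=\sum_a\exp(\omega(\ell_a-\lambda))$. With the given rates, all pairs open and all weights $1/2$, every $\ell_a$ is below $\lambda$. Fix $\omega$ so large that this state has $\Psi<1$.

Among the states with $\Psi<1$, choose one with the fewest open pairs and, subject to that, the least $\Psi$. It exists by compactness, since $L_{ja}\le r_{ja}\le\lambda/\zeta$ for $a\in P_j$. If no pair is open, keeping the paths of weight $1-\zeta$ proves the lemma. So suppose that some pair is open. Open weights lie strictly between $\zeta$ and $1-\zeta$, since otherwise their pair could be closed. All constraints \eqref{eq:adm} are tight, since $\Psi$ increases strictly with each rate.

\subsubsection{First-order conditions}

Each $\ell_a$ is positively homogeneous in $r_a$. Change the unit on each arc, multiplying $r_{ja}$, $L_{ja}$ and $\ell_a$ by the value of $\partial\Psi/\partial\ell_a>0$ at the chosen state. Then, at this state and along any smooth curve through it,
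\begin{equation}\label{eq:psi}
 \Psi'=\sum_a\ell_a',\qquad\text{and}\qquad\Psi''=\sum_a\ell_a''\ \text{ if all }\ell_a'=0 .
\end{equation}

We need three facts about $Z=(\sum_je^{pz_j})^{1/p}$ and its derivatives $Z_j=\partial Z/\partial z_j$. First, $\sum_jZ_j=Z$. Second, by concavity of the $p$-th root, multiplying $e^{z_j}$ by $\theta\ge0$ adds at most $Z_j(\theta^p-1)/p$ to $Z$. Third, along a curve,
\begin{equation}\label{eq:norm}
 Z''=\sum_jZ_j(z_j''+pz_j'^2)-(p-1)\frac{Z'^2}Z\le\sum_jZ_j(z_j''+pz_j'^2).
\end{equation}

For an open path $j$, let $e_{ja}$ and $g_{ja}$ be the derivatives of the second and third terms of \eqref{eq:load} with respect to $\ln r_{ja}$. Put
\[
 m_{ja}=x_jr_{ja}+e_{ja}+g_{ja},\quad R_j=\sum_ar_{ja},\quad G_j=\sum_ag_{ja},\quad y_j=x_j(1-x_j).
\]
Quantities indexed by $ja$ vanish for $a\notin P_j$, and such terms are omitted from sums. For a pair $h=\{j,j'\}$ put $G_h=G_j+G_{j'}>0$. Then $\sum_hG_h=C\sum_ab_a$, summed over the open pairs. Optimality of the rates subject to \eqref{eq:adm} gives
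\begin{equation}\label{eq:kkt}
 L_{ja}/r_{ja}=m_{ja}\Big/\sum_{a'}m_{ja'} .
\end{equation}

\subsubsection{No path has a large share of the reserve}

We claim that every open path satisfies
\begin{equation}\label{eq:jump}
 G_j<4p^2R_j .
\end{equation}
Suppose not. Close the pair of $j$ with $x_j=1-\zeta$, and multiply $r_{ja}$ by $\theta_a=1/(1+s_a)$, where
\[
 s_a=\frac{p\,r_{ja}-g_{ja}/(4p)}{m_{ja}}\ge-\frac1{4p}.
\]
As $\sum_am_{ja}s_a\le0$, the new rates are admissible by \eqref{eq:kkt}. The changes to the partner of $j$ only lower the loads. Dropping indices, the change in $\ell_a$ for $a\in P_j$ is thus at most
\[
 \chi=(\theta-x)r+e(\theta^p-1)/p-g/p .
\]
If $s\ge0$, then $\theta^p-1\le\theta-1=-s\theta$, and so
\[
 (1+s)\chi\le r-sm/p-g/p=g/(4p^2)-g/p\le0 .
\]
If $s<0$, then $r<g/(4p^2)$, $|s|m\le g/(4p)$, $\theta\le2$ and $\theta^p\le1/(1-p|s|)\le1+2p|s|$. Hence
\[
 \chi\le2r+2|s|e-g/p\le g/(2p^2)+g/(2p)-g/p\le0 .
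\]
The new state has $\Psi<1$ and fewer open pairs, a contradiction. This proves \eqref{eq:jump}.

\smallskip\noindent
By optimality of the weights, $R_j+\gamma Q'(x_j)G_j$ has the same value for both paths of an open pair $h$. By \eqref{eq:jump} it lies in $[R_j/2,R_j]$. So the two values $R_j$ differ by a factor at most $2$, and
\begin{equation}\label{eq:pair}
 G_h\le12p^2R_j\qquad(j\in h).
\end{equation}

\subsubsection{A set of pairs that share their arcs}

For a set $\mathcal U$ of open pairs, write $j\in\mathcal U$ if $j$ belongs to one of them, and define
\[
 T_a=\sum_{j\in\mathcal U}y_jr_{ja},\qquad\Gamma_h=\sum_{j\in h}\sum_a\frac{y_jr_{ja}^2}{T_a}\quad(h\in\mathcal U).
\]
Let $\nu=16p/C$. We claim that some nonempty $\mathcal U$ satisfies
\begin{equation}\label{eq:core}
 \Gamma_h\le\nu G_h\qquad(h\in\mathcal U).
\end{equation}
Otherwise, starting from all open pairs, we can delete violating pairs one at a time until none is left. The values $\Gamma_h$ at the moments of deletion then sum to more than $\nu\sum_hG_h=16p\sum_ab_a$. Number the open paths in reverse order of deletion. The same sum is at most
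\begin{equation}\label{eq:harm}
 \sum_a\sum_jr_{ja}\,\frac{y_jr_{ja}}{\sum_{i\le j}y_ir_{ia}} .
\end{equation}
Fix $a$. Since $e^{\gamma Q}\ge1/2$, the open rates on $a$ have $p$-norm at most $2b_a$. For each integer $i\ge0$, at most $2^{(i+1)p}$ of them lie in $(2^{-i}b_a,2^{1-i}b_a]$. Within this class the products $y_jr_{ja}$ differ by a factor at most $1/\zeta$, because $\zeta/2\le y_j\le1/4$. Any positive numbers satisfy
\[
 \sum_j\frac{z_j}{z_1+\dots+z_j}\le1+\ln\frac{\sum_jz_j}{z_1}.
\]
So the fractions in \eqref{eq:harm} from this class sum to at most $1+(i+1)p+p\le(i+3)p$. Arc $a$ therefore contributes at most $\sum_{i\ge0}2^{1-i}b_a(i+3)p=16pb_a$, a contradiction.

\subsubsection{A direction that preserves all loads}

Fix $\mathcal U$ satisfying \eqref{eq:core}, and let $n$ be its number of pairs. From now on only its paths, and the arcs with $T_a>0$, are involved. Given a unit vector $\xi\in\mathbb R^{\mathcal U}$, put $d_j=-d_{j'}=\xi_h\sqrt{y_j/G_h}$ for each pair $h=\{j,j'\}$, taken in a fixed order. Then
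\begin{equation}\label{eq:unit}
 \sum_jG_jd_j^2/y_j=1,\qquad\sum_jG_jd_j^2\le1/4 .
\end{equation}
Let $g^*_{ja}=g_{ja}$ if $g_{ja}>4p\,r_{ja}$, and $g^*_{ja}=0$ otherwise. Put $G_j^*=\sum_ag^*_{ja}$ and
\[
 \mu_{ja}=\gamma|Q'(x_j)|\,\big(g^*_{ja}-G^*_jr_{ja}/R_j\big).
\]
For a vector $s=(s_a)$ to be chosen, let $\bar s_j=\sum_ar_{ja}s_a/R_j$. We follow the curve
\[
 x_j+td_j,\qquad\frac{r_{ja}}{1-t\varphi_{ja}},\qquad\text{where}\quad
 m_{ja}\varphi_{ja}=d_j\mu_{ja}+y_jr_{ja}(\bar s_j-s_a).
\]
Since $\sum_am_{ja}\varphi_{ja}=0$, by \eqref{eq:kkt} these are states for small $|t|$. At $t=0$,
\[
 \ell_a'=\sum_jd_jz_{ja}-T_as_a+\sum_jy_jr_{ja}\bar s_j,\qquad
 z_{ja}=r_{ja}-\gamma|Q'(x_j)|\Big(g_{ja}-g^*_{ja}+\frac{G_j^*r_{ja}}{R_j}\Big).
\]
Here $0\le z_{ja}\le r_{ja}$, by \eqref{eq:jump} and $2\gamma p(4p+4p^2)\le1$. We shall also need
\[
 o_{ja}=\frac{r_{ja}}{R_j}\sum_{a'}\frac{y_jr_{ja'}^2}{m_{ja'}}-\frac{y_jr_{ja}^2}{m_{ja}} ,
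\]
which satisfies $|o_{ja}|\le r_{ja}$ because $m_{ja}\ge y_jr_{ja}$.

Let a hat denote division of the coordinate $a$ by $\sqrt{T_a}$, and put
\[
 v_a=\sqrt{T_a}\,s_a,\quad z(\xi)=\sum_jd_j\hat z_j,\quad o(\xi)=\sum_jd_j\hat o_j,\quad
 W=\sum_j\frac{y_j}{R_j}\hat r_j\hat r_j^{\top}.
\]
The maps $z$ and $o$ are linear in $\xi$, and the equations $\ell_a'=0$ read $(I-W)v=z(\xi)$. The matrix $W$ is positive semidefinite, and $\operatorname{tr}W\le12p^2\nu n\le n/4$ by \eqref{eq:pair} and \eqref{eq:core}. So at most $n/2$ of its eigenvalues exceed $1/2$. The vectors $\xi$ for which $z(\xi)$ is orthogonal to the corresponding eigenvectors form a subspace of dimension at least $n/2$. On this subspace the equations have a solution with $\|v\|\le2\|z(\xi)\|$.

The positive semidefinite form $\|z(\xi)\|^2+\|o(\xi)\|^2$ has diagonal entries at most $4\Gamma_h/G_h\le4\nu$. Its trace is thus at most $4\nu n$, so its value is at most $8\nu$ at some unit vector of the subspace. With this $\xi$ and the corresponding $v$, all $\ell_a'$ vanish and
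\begin{equation}\label{eq:small}
 \|v\|^2\le32\nu,\qquad2\langle o(\xi),v\rangle\le16\nu .
\end{equation}

\subsubsection{The curvature is negative}

Along the curve, $(\ln r_{ja})'=\varphi_{ja}$ and $(\ln r_{ja})''=\varphi_{ja}^2$ at $t=0$. By \eqref{eq:norm}, with indices omitted,
\begin{align*}
 \sum_a\ell_a''&\le\sum_{j,a}\Big[2dr\varphi+2xr\varphi^2+(1+p)e\varphi^2
 +g\big(\varphi^2-\gamma d^2/y+p(\varphi+\gamma Q'd)^2\big)\Big]\\
 &\le2\sum_{j,a}dr\varphi+3p\sum_{j,a}m\varphi^2-\gamma+2\gamma^2p^3 ,
\end{align*}
where the second line uses \eqref{eq:unit} and $|Q'|\le2p$.

For the first sum, note that $\mu\le2\gamma pg^*$, and that $r/m<1/(4p)$ wherever $g^*>0$. By \eqref{eq:unit} and \eqref{eq:small},
\[
 2\sum_{j,a}dr\varphi=2\sum_{j,a}\frac{d^2r\mu}m+2\langle o(\xi),v\rangle
 \le\gamma\sum_jG_jd_j^2+16\nu\le\frac\gamma4+16\nu .
\]
For the second sum, $m\ge g$, $m\ge yr$ and \eqref{eq:jump} give
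\[
 \sum_a\frac{\mu_{ja}^2}{m_{ja}}\le4\gamma^2p^2\Big(G_j+\frac{G_j^2}{y_jR_j}\Big)\le20\gamma^2p^4\,\frac{G_j}{y_j}.
\]
Moreover $\sum_{j,a}y_jr_{ja}(\bar s_j-s_a)^2\le\sum_{j,a}y_jr_{ja}s_a^2=\|v\|^2$. Hence $\sum_{j,a}m\varphi^2\le40\gamma^2p^4+64\nu$. Altogether,
\[
 \sum_a\ell_a''\le-\tfrac34\gamma+121\gamma^2p^5+200p\nu\le-\tfrac14\gamma ,
\]
by the values of $\gamma$ and $\nu$. By \eqref{eq:psi}, $\Psi'=0$ and $\Psi''<0$, which contradicts the minimality of $\Psi$. Thus no pair is open, and Lemma~\ref{lem:halve} is proved. \qed

\subsection{Overall bound}

The lemma needs a starting family of small $p$-norm, and elastic rounding supplies one.

\begin{theorem}\label{thm:add}
Let $\eps\le1/3$. A latency-bound instance for which $\mathcal R(\eps)$ is solvable has a $\kappa$-solution with
\[
 \kappa=1+O\big(\eps\ln^7(1/\eps)\big),
\]
where the implied constant is absolute.
\end{theorem}
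\begin{proof}
Let $n=2^I$ be the least power of two with $n\ge\eps^{-1}\ln(8/\eps^2)$. Replace each flow by $n$ copies and multiply the capacities by $n$. For this instance $\mathcal R(\eps/n)$ is solvable, so Theorem~\ref{thm:main}(iv) applies with $\eta=\eps$. It gives each original flow $n$ paths, not necessarily distinct, with admissible rates. In units of the original capacities,
\[
 \|r_a\|_1\le n(1+O(\eps)),\qquad\|r_a\|_\infty\le2\eps .
\]
Take $p=2\ln(1/\eps)\ge2$, so that $\zeta=\eps^2$. Then $\|r_a\|_p\le2\eps\,(O(n/\eps))^{1/p}=O(\eps)$.

For a family with $2^i$ paths per flow, put
\[
 \Phi_i=\max_a\big\{2^{-i}\|r_a\|_1+2C(1-2^{-i})\|r_a\|_p\big\}.
\]
Thus $\Phi_I\le1+O(p^7\eps)$. If $i\ge1$ and $\Phi_i<\lambda$, pair the paths within each flow and apply Lemma~\ref{lem:halve} with $D=C(2^i-2)$ and the bound $2^{i-1}\lambda$. The new family has $\Phi_{i-1}<\lambda/(1-\zeta)$. After $I=O(\ln(1/\eps))$ steps each flow has one path, and $\Phi_0$ is the largest load. Since $(1-\zeta)^{-I}=1+O(\eps)$, the theorem follows.
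\end{proof}

\section{Lower bounds}\label{sec:lower}

One family of networks shows that both theorems are close to the truth. It is a nested-interval construction of the kind used for rigid flows in \cite{LRS}.

\smallskip\noindent
Take a complete $q$-ary tree. Its leaves, from left to right, are the \emph{main arcs} of a directed line, and consecutive main arcs are separated by one auxiliary arc. Each tree node corresponds to the segment of the line from its first leaf to its last. Each internal node $v$ is a flow with its own source and destination. Auxiliary arcs lead from this source to the start of the segment of each child of $v$, and from the end of each such segment to the destination. Set $L=1$ and $\bar l=0$.

Let $n_v$ be the number of leaves below a child of $v$. Flow $v$ has $q$ \emph{direct} paths, one per child, each with $n_v$ main arcs and $n_v+1$ auxiliary arcs. Every path of $v$ contains the whole segment of at least one child; call one such child \emph{chosen}.

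\subsection{The general case}

\begin{proposition}\label{prop:gap}
On instances with parameter at most $B$, the capacity gap of $\mathcal R(1)$ is $(1+o(1))\ln B/\ln\ln B$. Moreover, even for $B=1$, a cost within $1+\eta$ of that of $\mathcal R(1)$ can require $\kappa=\Omega(\ln(1/\eta)/\ln\ln(1/\eta))$.
\end{proposition}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}(ii). For the lower bound, take depth $q$, unit capacities, $\rho_v=1$, $\sigma_v=0$ and $\delta_v=2n_v+1$. Giving each direct path unit rates and weight $1/q$ solves $\mathcal R(1)$. In any $\kappa$-solution, following the chosen children from the root leads to a main arc used by $q$ flows, so $\kappa\ge q$. The instance has parameter $2q^{q-1}+2$, and the largest $q$ for which this is at most $B$ is $(1+o(1))\ln B/\ln\ln B$.

Now set $\rho_v=0$ and $f=1$. The same fractional solution costs $F=\sum_v\delta_v\le3q^q$. Any path of $v$ has at least $\delta_v$ arcs and $\sum_a1/r_a\le\delta_v$, so its cost is at least $\sum_a(r_a+1/r_a)-\delta_v\ge\delta_v$. It is at least $\delta_v+1/2$ if some $r_a\le1/2$. For $\eta<1/(6q^q)$, a solution of cost at most $(1+\eta)F$ therefore has all rates above $1/2$, and $\kappa>q/2$.
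\end{proof}

\noindent
Thus Theorem~\ref{thm:main}(i) has the right order in both $B$ and $\eta$. A different relaxation would not improve the dependence on $B$.

\begin{proposition}\label{prop:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no randomized polynomial-time algorithm finds an $o(\log B/\log\log B)$-solution for every instance that has a $1$-solution.
\end{proposition}
\begin{proof}
Under this assumption it is hard to distinguish digraphs in which given pairs of nodes can be joined by arc-disjoint paths from those in which every choice of paths has congestion $\Omega(\log|N|/\log\log|N|)$ \cite{CGKT}. Set $c=1$, $\bar l=0$, $L=\rho_h=1$, $\sigma_h=0$ and $\delta_h=|N|$, so that $B=|N|+1$. Arc-disjoint paths give a $1$-solution, and the paths of a $\kappa$-solution have congestion at most $\kappa$.
\end{proof}

\subsection{The latency-bound case}

Here the same network produces the operator of the dyadic Carleson embedding theorem, whose norm can be estimated directly.

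\begin{proposition}\label{prop:log}
For an integer $K\ge1$, let $\lambda_K>1$ solve $\lambda-\ln\lambda=K+1$. On latency-bound instances, the capacity gap of $\mathcal R(1/K)$ is at least $\lambda_K/K\ge1+(1+\ln K)/K$. In particular, that of $\mathcal R(1)$ lies between $3.146$ and $4$.
\end{proposition}
\begin{proof}
Take depth $Kq$ and $\delta_v=(1+1/q)n_v$. Give capacity $K$ to the main arcs and $2qK$ to the auxiliary arcs. The direct paths, with weights $1/q$ and with rates $1$ and $2q$ on the two kinds of arcs, solve $\mathcal R(1/K)$.

Suppose that a $\kappa$-solution exists for every $q$, and fix $\lambda>\max\{1,\kappa K\}$. Work in the space indexed by the main arcs. Let $e_u$ be the nonnegative unit vector that is constant on the leaves below $u$ and zero elsewhere. Let $M_v$ be the sum of $e_ue_u^{\top}$ over the chosen nodes $u$ strictly below $v$. As in \eqref{eq:cs}, the rates of the flow that chose $u$ satisfy $e_ue_u^{\top}\preceq(1+1/q)\operatorname{diag}(r_a)$. Hence $\|M_v\|\le(1+1/q)\kappa K<\lambda$ for large $q$.

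By induction on the height $s$ of $v$, the number $R_s=e_v^{\top}(\lambda I-M_v)^{-1}e_v$ depends only on $s$. Indeed, $R_0=1/\lambda$. If $v$ has height $s+1$, then $M_v$ is the direct sum of the matrices of its children, plus $e_ue_u^{\top}$ for the chosen child. Positive definiteness of $\lambda I-M_v$ forces $R_s<1$, and the Sherman--Morrison formula gives
\[
 R_{s+1}=\Big(1-\frac1q\Big)R_s+\frac1q\,\frac{R_s}{1-R_s}=R_s+\frac1{q\,\psi(R_s)},
 \qquad\psi(R)=\frac{1-R}{R^2}.
\]
For $s\le Kq-2$ the step $R_{s+1}-R_s$ is below both $1-R_s$ and $1/(q(1-R_s))$, and hence below $q^{-1/2}$. Since $\psi$ decreases on $(0,1]$,
\[
 K-\frac1q=\sum_{s=0}^{Kq-2}(R_{s+1}-R_s)\psi(R_s)
 \le\int_{1/\lambda}^1\psi+\frac{\psi(1/\lambda)}{\sqrt q}
 \le\lambda-1-\ln\lambda+\frac{\lambda^2}{\sqrt q}.
\]
Letting $q\to\infty$ gives $\lambda\ge\lambda_K$, and so $\kappa K\ge\lambda_K$. Finally $\lambda_1>3.146$, and the upper bound is Corollary~\ref{cor:mss}.
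\end{proof}

\section{Conclusions}\label{sec:end}

The extra capacity needed to route many delay constrained flows from a Lagrangian solution depends on the traffic of a single flow and not on the size of the network. We have determined this dependence asymptotically and matched it with a polynomial-time algorithm. The rounding step accepts any solution of \eqref{eq:relax}, so its columns may come from a fast single-flow method such as that of \cite{FGMS}. We have not tested it computationally.

Three questions remain. First, Theorem~\ref{thm:add} comes with a very large constant and no bound on the running time, and its exponent $7$ may well be reducible to $1$. Second, we do not know whether $\lambda_K/K$ is the exact gap for latency-bound flows, even for $K=1$. Third, our analysis uses the fact that the delay of a flow depends only on its own rates, so schedulers under which a new flow can slow down those already admitted call for different ideas.

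\begin{thebibliography}{99}\small

\bibitem{AIS} D. Achlioptas, F. Iliopoulos, A. Sinclair. Beyond the Lov\'asz local lemma: point to set correlations and their algorithmic applications. \emph{FOCS}, 2019.

\bibitem{BBKM} W. Ben-Ameur, G. Beraud-Sudreau, H. Kerivin, S. Martin. On the delay-constrained maximum concurrent flow problem. arXiv:2609.05068, 2026.

\bibitem{CGKT} J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar. Hardness of routing with congestion in directed graphs. \emph{STOC}, 2007.

\bibitem{DGG} Y. Dinitz, N. Garg, M. X. Goemans. On the single-source unsplittable flow problem. \emph{Combinatorica} 19, 1999.

\bibitem{EJ} E. Ezeunala, H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

\bibitem{Feige} U. Feige. On allocations that maximize fairness. \emph{SODA}, 2008.

\bibitem{FGMS} A. Frangioni, L. Galli, L. Mencarelli, E. Sorbera. A spatial Benders algorithm for delay constrained routing. arXiv:2609.37528, 2026.

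\bibitem{FGS} A. Frangioni, L. Galli, M. G. Scutell\`a. Delay-constrained shortest paths: approximation algorithms and second-order cone models. \emph{J. Optim. Theory Appl.} 164, 2015.

\bibitem{GFL} S. Guo, E. X. Fang, J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

\bibitem{HS} D. G. Harris, A. Srinivasan. The Moser--Tardos framework with partial resampling. \emph{J. ACM} 66, 2019.

\bibitem{Karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, V. V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica} 2, 1987.

\bibitem{Kat} T. Kathuria. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture. arXiv:2609.18913, 2026.

\bibitem{LLRS} T. Leighton, C.-J. Lu, S. Rao, A. Srinivasan. New algorithmic aspects of the local lemma with applications to routing and partitioning. \emph{SIAM J. Comput.} 31, 2001.

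\bibitem{LRS} T. Leighton, S. Rao, A. Srinivasan. Multicommodity flow and circuit switching. \emph{HICSS}, 1998.

\bibitem{LST} J. K. Lenstra, D. B. Shmoys, \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46, 1990.

\bibitem{LORS} D. H. Lorenz, A. Orda, D. Raz, Y. Shavitt. Efficient QoS partition and routing of unicast and multicast. \emph{IEEE/ACM Trans. Netw.} 14, 2006.

\bibitem{LR} D. H. Lorenz, D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. \emph{Oper. Res. Lett.} 28, 2001.

\bibitem{LSV} L. Lov\'asz, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.

\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.

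\bibitem{MRV} D. M\"uller, K. Radke, J. Vygen. Faster min-max resource sharing in theory and practice. \emph{Math. Program. Comput.} 3, 2011.

\bibitem{RT} P. Raghavan, C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7, 1987.

\end{thebibliography}
\end{document}
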